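\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def \E {\mathbb{E}}
\def \R {\mathbb{R}}
\def \II {\mathbb{I}}
\def \X {\mathcal{X}}
\def \Y {\mathcal{Y}}
\def \Z {\mathcal{Z}}
\def \F {\mathcal{F}}
\def \Ev {\mathcal{E}}
\def \eps {\varepsilon}
\def \Learn {\textsf{Learn}}
\def \Solve {\textsf{Solve}}

\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ldim}{Ldim}

\begin{document}

\begin{center}
{\bf{\Large{Online Learning with an Offline Oracle in Subexponential Time}}}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
\noindent
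An offline optimization oracle makes online learning efficient when the problem has special structure, such as a small separator set or a suitable perturbation matrix. Without such structure, vanishing regret against $K=2^n$ actions takes time $\widetilde\Theta(2^{n/2})$ \citep{HK16}. We show that for binary losses this exponential cost is due to the way the oracle breaks ties. If ties are broken uniformly at random, then \emph{every} problem can be learned to average regret $1/n$ in time $2^{O(\sqrt{n\log n})}$, and time $2^{\Omega(\sqrt n)}$ is necessary. The algorithm is a general reduction that also applies to arbitrary oracles. It turns any realizable learner with mistake bound $d$ into an agnostic learner with a small-loss bound, at a cost of $2^{\widetilde O(\sqrt d)}$. Earlier reductions are exponential in $d$ in the worst case, and we prove that the exponent $\sqrt d$ is optimal up to logarithms. The reduction also gives a necessary and sufficient condition, the absence of long \emph{ladders}, for black-box online learning in time $K^{o(1)}$.
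\end{abstract}

\section{Introduction}

In online learning, a learner and an adversary interact for $T$ rounds. In round $t$ the learner selects $x_t$ from a set $\X$ of $K$ actions, then sees the adversary's choice $y_t\in\Y$ and pays $f(x_t,y_t)$. Its \emph{regret} $R_T$ is its expected total loss minus $L_T^*=\min_{x\in\X}\sum_{t=1}^Tf(x,y_t)$. The Hedge algorithm has regret $O(\sqrt{T\log K})$, and it can be tuned to do better when $L_T^*$ is small \citep{CL06}. However, it keeps a weight for each action, and in most applications $K=2^n$ is exponential in the number of bits $n$ that describe an action.

A standard response is to give the learner an \emph{offline oracle}, which takes a real-weighted dataset $\{(w_i,y_i)\}_i$ and returns an element of
\begin{equation}
\label{eq:oracle}
\argmin_{x\in\X}\ \sum_i w_if(x,y_i).
\end{equation}
For IID data, one such call on $O(\log K)$ examples gives constant accuracy. For adversarial data, \citet{HK16} proved that the time needed for vanishing regret is $\widetilde\Theta(\sqrt K)$, so the oracle saves only a square root. Later work has therefore looked for structure that avoids this barrier: a small adversary space \citep{DS16}, a small separator set or features known in advance \citep{SKS16}, or an implementable perturbation matrix that is admissible \citep{DHL20} or approximable \citep{WHMA22}. The last condition also yields small-loss bounds.

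Each of these conditions is sufficient, and each requires a perturbation to be designed for the problem before play begins. They leave two basic questions open. What makes online learning hard when an oracle is available? And how fast can one learn when that obstacle is absent but no perturbation is known? We answer both questions for losses in $\{0,1\}$. Our contributions are as follows.
\begin{itemize}
\item \textbf{Random tie-breaking removes the $\sqrt K$ barrier.} Suppose the oracle returns a uniformly random element of \eqref{eq:oracle}. Then, with no further assumption on $\X$, $\Y$ or $f$, a proper learner reaches average regret $1/\log K$ in time $\exp(O(\sqrt{\log K\log\log K}))$ (Theorem~\ref{thm:fair}). The result extends to real-valued cost-sensitive classification and to contextual bandits with adversarial contexts.

\item \textbf{A subexponential reduction from agnostic to realizable learning.} In classification, any oracle and any realizable learner with mistake bound $d$ give a learner that makes at most $(1+\eps)L_T^*+(d/\eps)^{O(\sqrt d)}$ mistakes, with a time overhead of the same form as the additive term (Theorem~\ref{thm:real}). Moreover, given the oracle, agnostic online learning is possible in time $K^{o(1)}$ if and only if realizable online learning is (Corollary~\ref{cor:equiv}).

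\item \textbf{A necessary and sufficient condition.} We define a combinatorial \emph{ladder dimension}. A black-box reduction from online learning to the oracle can run in time $K^{o(1)}$ if and only if this dimension is $K^{o(1)}$ (Theorem~\ref{thm:ladder}). The same algorithm works whenever any such reduction does.

\item \textbf{A matching lower bound.} Even with uniform tie-breaking, every learner needs time $\exp(\Omega(\sqrt{\log K}))$ to reach average regret $1/\log K$ (Theorem~\ref{thm:lower}). The first two results are thus optimal up to logarithms in the exponent. In particular, there is no polynomial-time oracle reduction from agnostic to realizable online learning.
\end{itemize}

\section{Related Work}

Two lines of research are closest to ours.

\subsection{Oracle-efficient online learning}

\citet{KV05} reduced online linear optimization to its offline version by perturbing the leader. The works of \citet{DS16}, \citet{SKS16}, \citet{DHL20} and \citet{WHMA22} carry this method to nonlinear losses under the conditions listed above. \citet{AGH19} instead strengthen the oracle so that it accepts linear perturbations. Polynomial-time algorithms are also known when the features are smoothed or IID \citep{BDGR22,HHSY22,BH26,VBRS26,BaH26}. We make no distributional assumption.

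For an arbitrary oracle, \citet{AADDF23} and \citet{KS24} obtain mistake bounds that are exponential in the Littlestone dimension, and this dependence is necessary \citep{KS24,AHR25}. Threshold patterns play a central role in that work and in \citet{HK16}, and our ladders are an averaged form of them. \citet{Li26} shows, for thresholds, that the tie-breaking rule can affect oracle complexity. \citet{Wu26} proves that polynomially many calls to an oracle with lexicographic tie-breaking cannot match the halving algorithm in realizable transductive learning. Our lower bound shares three devices with that proof: a recursive class with decoys, a union bound over halfspaces, and a comparison with a censored run. It concerns the opposite regime, in which the oracle makes realizable learning easy.

\subsection{Reductions from agnostic to realizable learning}

\citet{BPS09} run a realizable learner \citep{Lit88} with mistake bound $d$ on $T^{O(d)}$ guessed label sequences and aggregate the copies with Hedge. \citet{AHR26} arrange the guesses in a prefix tree and prune it with a consistency oracle. This needs $O(T^{\mathrm{VC}+1})$ calls, where the VC dimension may be of order $d$ or $\log K$. Both reductions achieve $\sqrt T$-type regret, but their worst-case cost is exponential even for constant accuracy. We keep the idea of guessing the comparator's labels and use the optimization oracle to avoid enumerating the guesses.

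Our algorithm has three other borrowed ingredients. These are experts that split \citep{GCGM13}, Hedge over earlier oracle answers \citep{HK16}, and restarts on nested time scales, as used for swap regret by \citet{DDFG24} and \citet{PR24}.

\section{A Subexponential Reduction}
\label{sec:alg}

This section reduces online learning to an easier task, in which the learner is told the comparator's past losses. Section~\ref{sec:app} solves the easier task in three settings.

\paragraph{Preliminaries.} Throughout, $f$ takes values in $\{0,1\}$ and $K\ge2$. The oracle's answer depends only on its input and on fresh randomness. An arithmetic operation, an evaluation of $f$ and an oracle call each take unit time, in addition to the time needed to write the input. A learner \emph{reaches average regret $\eps$ in time $\tau$} if there is a horizon $T$ such that, on every fixed sequence $y_1,\dots,y_T$, it has $R_T\le\eps T$ and uses total time at most $\tau$. It is \emph{proper} if it plays in $\X$. An improper learner may play in a larger set on which $f$ is defined, such as the set of all classifiers.

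A \emph{batch} $B$ is a finite list of elements of $\Y$. We write $f(x,B)$ for the average loss of $x$ on $B$, and we call the string $x|_B=(f(x,y))_{y\in B}$ the \emph{pattern} of $x$ on $B$. A \emph{cell} is a set $C=\{x\in\X: f(x,y_i)=v_i\text{ for all }i\}$ given by finitely many constraints $(y_i,v_i)$. Put $\opt(C,B)=\min_{x\in C}f(x,B)$, with $\opt(\emptyset,B)=1$.

The oracle can optimize over a cell. Let $\Solve(C,B)$ be the call that gives weight $1$ to each element of $B$ and weight $(|B|+1)(1-2v_i)$ to each $y_i$. Up to a constant, its objective is the total loss on $B$ plus $|B|+1$ times the number of violated constraints. If $C\neq\emptyset$, its minimizers are therefore the best actions of $C$ on $B$, and all of $C$ when $B$ is empty. If $C=\emptyset$, the answer violates a constraint. In either case one call determines $\opt(C,B)$.

Finally, the Littlestone dimension $\Ldim(C)$ is the largest depth of a complete binary tree, with internal nodes labeled by $\Y$, in which every root-to-leaf path is the pattern of some $x\in C$ on the labels along that path. We set $\Ldim(\emptyset)=-1$.

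\begin{defn}[Tracker]
\label{def:tracker}
Let $d\ge1$ and $\gamma\ge0$. A \emph{$(d,\gamma)$-tracker} consists of a possibly empty batch $B_0$ with $|B_0|\le d$ and a randomized procedure. Given batches $B_0,\dots,B_{j-1}$ and a pattern on them, the procedure returns a nonempty \emph{pool} $P_j$ of at most $j$ actions. For every $x\in\X$, every $k$ and all nonempty batches $B_1,\dots,B_k$, the pools computed from the patterns of $x$ must satisfy
$$\sum_{j=1}^k\E\Big[\Big(\min_{p\in P_j}f(p,B_j)-f(x,B_j)-\gamma\Big)_+\Big]\le d.$$
The tracker has \emph{cost} $\theta\ge1$ if, on every input of length $N$, computing the pool and evaluating the loss of one of its members take time $\theta\poly(N)$.
\end{defn}

A tracker never has to decide which action is good. It is shown the past losses of one particular action and only has to keep up with that action. The margin $\gamma$ is nonzero only in Section~\ref{sec:ladder}.

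\paragraph{Simple Example.} Suppose the problem has an implementable and approximable perturbation matrix in the sense of \citet{WHMA22}, and let $B_0$ list the points that implement it. Two actions with the same pattern on $B_0$ have the same row of the matrix, and approximability then forces them to have the same loss function. So any action with the given pattern is a perfect pool. The same is true when $B_0$ is a separator set. A general tracker needs much less, since it may learn about $x$ gradually from points that the adversary chooses.

\medskip
Given a tracker, we could run one copy for each pattern on a sample $S$ of the history and aggregate the copies with Hedge. This may require $K$ copies. Instead we run Hedge over \emph{prefixes} of patterns, and we extend a prefix only when its weight becomes large. A prefix stands for the cell of all actions whose pattern begins with it. If Hedge selects the prefix, we learn inside that cell recursively for one block of rounds.

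Two facts make this affordable. First, we need not simulate the recursion in the cells that were not selected, because the oracle tells us the loss that the recursion would have been guaranteed to approach. Second, unextended prefixes have small weight and their cells are disjoint. The selected cell is therefore almost always much smaller than the current one, although the algorithm never learns the size of any cell.

Algorithm~\ref{alg:main} gives the details. For a depth $h\ge1$ and an accuracy $\eps\in(0,1/2]$, its parameters are
$$\delta=\frac{\eps}{5h},\quad k=\Big\lceil\frac d\delta\Big\rceil,\quad s=\Big\lceil\frac{2\ln(k+1)}{\delta^2}\Big\rceil,\quad D=k(s+1),\quad m=\Big\lceil\frac{D}{\delta^2}\Big\rceil,\quad T_\ell=s(km)^\ell,$$
together with a width $U$. The list $S$ always has length at most $D$. For a string $v$ with $|v|\le|S|$, let $C_v$ be the cell of those $x\in C$ for which $x|_S$ begins with $v$. We call $v$ \emph{complete} if $|v|=|S|$.

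\begin{algorithm}[t]
\caption{$\Learn(\ell,C)$, which plays $T_\ell$ rounds and competes with the cell $C$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE If $\ell=0$, play one answer of $\Solve(C,\emptyset)$ for $T_0$ rounds and return
\STATE $S\gets B_0$
\FOR{phase $j=1,\dots,k$}
\STATE Let $F$ contain only the empty string, with weight $q=1$
\FOR{block $i=1,\dots,m$}
\STATE While some incomplete $v\in F$ has $q(v)>\delta/U$, replace it by $v0$ and $v1$, each of weight $q(v)/2$
\STATE For each new complete $v\in F$, get a pool $P_v$ from the tracker on input $(B_0,\dots,B_{j-1},v)$
\STATE Draw $u\sim q$. For $T_{\ell-1}$ rounds, run Hedge on $P_u$ if $u$ is complete, and $\Learn(\ell-1,C_u)$ otherwise
\STATE Let $J$ be the batch seen in these rounds. For every $v\in F$, set
$$c(v)\gets\begin{cases}\big(\min_{p\in P_v}f(p,J)-\gamma\big)_+&\text{if $v$ is complete,}\\ \opt(C_v,J)&\text{otherwise}\end{cases}$$
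\STATE Multiply each $q(v)$ by $e^{-\delta c(v)}$ and normalize
\ENDFOR
\STATE Pick one of the $m$ blocks uniformly, let $B_j$ be $s$ IID uniform draws from it, and append $B_j$ to $S$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use two choices of the width, each with its own notion of size.
\begin{itemize}
\item[(i)] Take $U=K^{1/h}$, and call a cell $C$ \emph{$\ell$-small} if $|C|\le U^\ell$.
\item[(ii)] If $\Ldim(\X)\le M$ with $M\ge1$, take $r=\lceil M/h\rceil$ and $U=(D+1)^r$, and call $C$ \emph{$\ell$-small} if $\Ldim(C)\le r\ell$. Here $\X$ may be infinite.
\end{itemize}
In both cases $\X$ is $h$-small, and all actions of a $0$-small cell have the same loss function. The next lemma shows that the recursion makes progress.

\begin{lemma}
\label{lem:shrink}
If $\ell\ge1$ and $C$ is $\ell$-small, then in every block of $\Learn(\ell,C)$ the incomplete strings $v\in F$ for which $C_v$ is not $(\ell-1)$-small have total weight at most $\delta$ when $u$ is drawn.
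\end{lemma}

\begin{theorem}
\label{thm:main}
Given a $(d,\gamma)$-tracker of cost $\theta$, the call $\Learn(h,\X)$ plays $T=T_h=(dh/\eps)^{O(h)}$ rounds, has regret $R_T\le(\gamma+\eps)T$, and takes total time $\theta\,U\,T\poly(dh/\eps)$. It is proper if all pools lie in $\X$. For a suitable $h$, the total time is at most $\theta\,\Psi(K,d,\eps)$, where
\begin{equation}
\label{eq:psi}
\Psi(K,d,\eps)=\Delta^{O(1)}\exp\Big(O\big(\sqrt{\log K\cdot\log\Delta}\big)\Big),\qquad\Delta=\frac{d\log_2(2K)}{\eps}.
\end{equation}
If $\Ldim(\X)\le M$, then for a suitable $h$ it is at most $\theta\,(dM/\eps)^{O(\sqrt M)}$.
\end{theorem}

The proofs are in Appendix~\ref{app:alg}. Restarting every $T_h$ rounds gives $R_T\le(\gamma+\eps)T+T_h$ for all $T$.

\paragraph{Comparison to perturbed-leader methods.} Where a perturbation matrix of polynomial size is available, the algorithms of \citet{DHL20} and \citet{WHMA22} run in polynomial time and have square-root regret, so they remain preferable. Theorem~\ref{thm:main} is slower but applies far more widely. By Section~\ref{sec:lower}, no polynomial-time algorithm can have the same generality.

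\section{Trackers and Applications}
\label{sec:app}

We now construct three trackers. The proofs are in Appendix~\ref{app:app}.

\subsection{Oracles that break ties at random}

\begin{defn}[Fair oracle]
An oracle is \emph{$\rho$-fair} if, whenever \eqref{eq:oracle} has $N$ elements, it returns each of them with probability at least $1/(\rho N)$.
\end{defn}

Uniform tie-breaking is the case $\rho=1$. A fair oracle can sample from a cell, and a random consistent action tracks well by the randomized halving argument \citep{Maa91}.

\begin{theorem}
\label{thm:fair}
With a $\rho$-fair oracle, every problem has a $(\log_2K+2\rho,\,0)$-tracker of cost $O(1)$ whose pools lie in $\X$. Hence a proper learner reaches average regret $\eps$ in time $\Psi(K,\log_2K+2\rho,\eps)$. If $\rho$ and $1/\eps$ are at most $\poly(\log K)$, this time is
$$\exp\Big(O\big(\sqrt{\log K\,\log\log K}\big)\Big).$$
\end{theorem}

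The time remains $K^{o(1)}$ as long as $\rho/\eps=K^{o(1)}$. In contrast, with adversarial tie-breaking the $\Omega(\sqrt K)$ bound of \citet{HK16} holds in our model too (Appendix~\ref{app:hk}).

\paragraph{Real-valued costs and contextual bandits.} Let $\X$ be a class of policies $x:\Z\to[A]$. The adversary picks a context $z$ and costs $c\in[0,1]^A$, and the loss is $c(x(z))$. Replace each $c(a)$ by $\II[c(a)>u]$, with a fresh uniform $u\in[0,1]$ in each round. The result is a binary problem with the same expected losses and the same cost-sensitive oracle, so Theorem~\ref{thm:fair} applies.

Under bandit feedback, play a uniform arm $a$ with probability $\eps$ and report the vector $c(a)e_a$ to the learner. Otherwise follow the learner's policy and report zero. The reports do not depend on the learner's coins and have mean $\eps c/A$. Running the learner with accuracy $\eps^2/A$ therefore gives average regret $2\eps$. For fixed $A$, $\rho$ and $\eps$ this takes time $K^{o(1)}$, on any fixed sequence of contexts and costs.

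\subsection{From realizable to agnostic learning, with a small-loss bound}

In online classification the actions are maps $x:\Z\to\{0,1\}$, and $f(x,(z,b))=\II[x(z)\ne b]$. The oracle is now arbitrary and the learner may be improper. A \emph{realizable learner} with mistake bound $d\ge1$ and cost $\theta\ge1$ makes at most $d$ expected mistakes on every fixed sequence labeled by some $x\in\X$, and it spends time $\theta\poly(t)$ on the first $t$ rounds. It may itself call the oracle.

\begin{theorem}
\label{thm:real}
Given such a learner and $\eps\in(0,1/2]$, let $\Phi=\min\big\{(d/\eps)^{O(\sqrt d)},\,\Psi(K,d,\eps)\big\}$. The first term applies to infinite classes as well.
\begin{itemize}
\item[(a)] Average regret $\eps$ can be reached in time $\theta\Phi$.
\item[(b)] There is a learner that spends time $\theta\Phi\log(t+1)$ in round $t$ and, for every $T$ and every adaptive adversary, makes at most $(1+\eps)\,\E[L_T^*]+\Phi$ mistakes in expectation.
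\end{itemize}
\end{theorem}

Unlike the small-loss bound for classification in \citet{WHMA22}, part (b) does not need the features in advance. It follows from (a) by a general conversion (Lemma~\ref{lem:wrap}), which also gives a converse.

\begin{cor}
\label{cor:equiv}
For a sequence of classes with $K\to\infty$, each with an oracle, the following are equivalent.
\begin{itemize}
\item[(a)] There is a realizable learner whose mistake bound and cost are $K^{o(1)}$.
\item[(b)] For each fixed $\eps>0$, average regret $\eps$ can be reached in time $K^{o(1)}$.
\item[(c)] For each fixed $\eps>0$, some learner makes at most $(1+\eps)\E[L_T^*]+K^{o(1)}$ expected mistakes for all $T$, and spends time $K^{o(1)}\log(t+1)$ in round $t$.
\end{itemize}
\end{cor}

\subsection{A characterization of black-box reductions}
\label{sec:ladder}

We return to general binary losses and proper learners. A \emph{black-box learner} starts from a fixed batch $B_0$, whose length counts toward its running time. It calls the oracle only on points of $B_0$ and of the history, and it plays only actions that the oracle has returned. Its guarantee must hold when $\X$ is replaced by any nonempty subset, with any oracle for that subset. The perturbed-leader methods discussed above have this form.

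\begin{defn}[Ladder dimension]
\label{def:ladder}
A \emph{$\gamma$-ladder} of length $N$ over $B_0$ consists of actions $x_0,\dots,x_N\in\X$ and nonempty batches $B_1,\dots,B_N$ such that
$$x_i|_{B_j}=x_N|_{B_j}\quad(0\le j\le i\le N),\qquad\qquad f(x_i,B_j)>f(x_N,B_j)+\gamma\quad(0\le i<j\le N).$$
The \emph{ladder dimension} $\Lambda_\gamma$ is the minimum, over batches $B_0$, of $|B_0|$ plus the greatest length of a $\gamma$-ladder over $B_0$.
\end{defn}

Thus $x_i$ cannot be told apart from $x_N$ up to batch $i$, and it is worse on every later batch. The dimension can be far below the size of any separator set. For example, if $f(x,y)=\II[x=y]$ on $[K]$, then a separator needs $K-1$ points, while $\Lambda_\gamma<1/\gamma$.

\begin{theorem}
\label{thm:ladder}
Every black-box learner needs time more than $\Lambda_\gamma$ to reach average regret $\gamma$. Conversely, some black-box learner reaches average regret $\gamma+\eps$ in time $\Psi(K,\Lambda_\gamma+1,\eps)$. Hence, along a sequence of problems with $K\to\infty$, black-box learners can reach every fixed positive average regret in time $K^{o(1)}$ if and only if $\Lambda_\gamma\le K^{o(1)}$ for every fixed $\gamma>0$.
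\end{theorem}

\section{A Matching Lower Bound}
\label{sec:lower}

With a $1$-fair oracle, follow-the-leader makes at most $\ln K$ expected mistakes on realizable data, and offline agnostic learning takes one call. One might expect these two abilities to combine in polynomial time. They do not.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$ and all $\eps\in[1/n,1/8]$. Suppose a learner, possibly randomized and improper, reaches average regret $\eps$ in time $\tau$ on every classification problem with at most $2^n$ classifiers and a $1$-fair oracle. Then
$$\log_2\tau\ \ge\ c\,\min\big\{\sqrt n,\ (n/\eps)^{1/3}\big\}.$$
\end{theorem}

As in \citet{HK16}, the learner accesses the class through the oracle and through evaluations of $f$. It need not be black-box. It sees each feature before predicting, and it may name any classifier and any point of the domain.

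At $\eps=1/n$, Theorems~\ref{thm:fair} and~\ref{thm:lower} show that the complexity of online learning with uniform tie-breaking is $2^{\widetilde\Theta(\sqrt n)}$. The hard classes have realizable learners with $d=n$, so the cost $2^{\widetilde O(\sqrt d)}$ of Theorem~\ref{thm:real} at $\eps=1/d$ is also optimal up to logarithms in the exponent. For constant $\eps$, the lower bound is $2^{\Omega(n^{1/3})}$.

The hard instance is recursive. During the first half of the rounds, many independent copies of a smaller instance run side by side on the same labels. One copy, the \emph{heir}, is chosen at random. All classifiers that will be useful in the second half imitate a good classifier of the heir during the first half. A query that singles out a few copies is unlikely to pick the heir. A query that does not single them out has many tied solutions, and we choose multiplicities so that almost all of these are useless. Each level doubles the number of rounds but only adds to $\log K$. The proof is in Appendix~\ref{app:lower}.

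\section{Conclusion}

For binary losses, the $K^{\Omega(1)}$ barrier to online learning with an offline oracle comes from the task of tracking an action whose past losses are known. Random tie-breaking, a realizable learner, or the absence of long ladders makes this task easy. What remains costs $\exp(\widetilde\Theta(\sqrt{\log K}))$ in the worst case, when the tracker's parameters and $1/\eps$ are polylogarithmic in $K$. We leave three questions open. For constant accuracy and a fair oracle, our bounds on the exponent are $n^{1/3}$ and $\sqrt{n\log n}$. We do not treat general real-valued losses, for which \eqref{eq:oracle} cannot isolate a cell. Finally, we characterize time $K^{o(1)}$, and a characterization of time $\poly(\log K)$ is still missing.

\newpage
\appendix

\section{Omitted Proofs from Section \ref{sec:alg}}
\label{app:alg}

The adversary's sequence is fixed throughout this section.

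\subsection{Proof of Lemma \ref{lem:shrink}}

After the splitting step, each incomplete string has weight at most $\delta/U$. It is enough to show that at most $U$ of the cells $C_v$, $v\in F$, fail to be $(\ell-1)$-small. No string of $F$ is a prefix of another, so these cells are disjoint.

In case (i), a set of size at most $U^\ell$ contains fewer than $U$ disjoint sets of size more than $U^{\ell-1}$.

In case (ii), let $u$ be an incomplete string with $C_u\ne\emptyset$. The cells $C_{u0}$ and $C_{u1}$ cannot both have dimension $\Ldim(C_u)$, since joining their trees would give a deeper tree for $C_u$. Mark one child of $u$ so that the unmarked child has smaller dimension than $C_u$. If $\Ldim(C_v)>r(\ell-1)$, then the path to $v$ takes fewer than $r$ unmarked steps. If two strings take their unmarked steps at the same positions, then one is a prefix of the other. The number of such $v\in F$ is thus at most the number of subsets of $[D]$ of size less than $r$, which is at most $(D+1)^r=U$. \qed

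\subsection{Proof of Theorem \ref{thm:main}}

Fix a call $\Learn(\ell,C)$ with $\ell\ge1$ and an action $x\in C$. For block $i$ of phase $j$, let $J_{ji}$ be the observed batch, $q_{ji}$ the distribution from which $u$ is drawn, and $c_{ji}$ the score vector. Exactly one string of $F$ is a prefix of $x|_S$ during this block, and we call it $v_{ji}$. We first compare $q_{ji}$ with $v_{ji}$, and then $v_{ji}$ with $x$.

\begin{lemma}
\label{lem:hedge}
In every phase $j$, we have $\sum_{i=1}^m\langle q_{ji},c_{ji}\rangle\le\sum_{i=1}^mc_{ji}(v_{ji})+\delta m$.
\end{lemma}

\begin{proof}
Scores lie in $[0,1]$. By Hoeffding's lemma, the normalizer in block $i$ satisfies $Z_i\le\exp(-\delta\langle q_{ji},c_{ji}\rangle+\delta^2/8)$. The weight of the prefix of $x|_S$ starts at $1$, is halved at most $D$ times, and is multiplied by $e^{-\delta c_{ji}(v_{ji})}/Z_i$ after block $i$. Its final value is at most $1$. Taking logarithms,
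$$\sum_{i=1}^m\big(\langle q_{ji},c_{ji}\rangle-c_{ji}(v_{ji})\big)\le\frac{D\ln2}{\delta}+\frac{\delta m}{8}\le\delta m,$$
where the last step uses $D\le\delta^2m$.
\end{proof}

\begin{lemma}
\label{lem:track}
We have $\sum_{j,i}\E[c_{ji}(v_{ji})]\le\sum_{j,i}f(x,J_{ji})+2\delta km$.
\end{lemma}

\begin{proof}
Imagine that the tracker's coins for all complete strings are drawn at the start of each phase. Then the pool $P_j$ of the string $x|_S$ in phase $j$ is defined even if it is never computed. Put
$$g_p(B)=f(p,B)-f(x,B),\qquad e_j(B)=\Big(\min_{p\in P_j}g_p(B)-\gamma\Big)_+.$$
If $v_{ji}$ is incomplete, then its cell contains $x$, so its score is at most $f(x,J_{ji})$. If it is complete, then its pool is $P_j$. In both cases,
\begin{equation}
\label{eq:score}
c_{ji}(v_{ji})\le f(x,J_{ji})+e_j(J_{ji}).
\end{equation}

Let $J$ be the block from which $B_j$ is drawn. It is uniform and independent of $P_j$. Given $J$ and $P_j$, each variable $X_p=g_p(J)-g_p(B_j)$ is an average of $s$ independent centered variables with range of length $2$. Hence $\E[e^{\lambda X_p}]\le e^{\lambda^2/(2s)}$ for all $\lambda$. Since $|P_j|\le k$, the sub-Gaussian maximal inequality gives $\E[(\max_pX_p)_+]\le\sqrt{2\ln(k+1)/s}\le\delta$. Also $e_j(J)\le e_j(B_j)+(\max_pX_p)_+$. Therefore
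$$\frac1m\sum_{i=1}^m\E[e_j(J_{ji})]=\E[e_j(J)]\le\E[e_j(B_j)]+\delta.$$
The batches $B_1,\dots,B_k$ are independent of the tracker's coins. Conditioning on them, Definition~\ref{def:tracker} gives $\sum_j\E[e_j(B_j)]\le d\le\delta k$. Summing \eqref{eq:score} finishes the proof.
\end{proof}

\paragraph{Regret.} We show by induction on $\ell$ that if $C$ is $\ell$-small, then on any batch $Y$ of $T_\ell$ rounds the expected average loss of $\Learn(\ell,C)$ is at most
\begin{equation}
\label{eq:ind}
\opt(C,Y)+\gamma+5\ell\delta.
\end{equation}
This is clear if $C$ is empty. It holds for $\ell=0$ because all actions in $C$ have the same losses.

Let $\ell\ge1$, and let $x\in C$ attain $\opt(C,Y)$. Consider one block, and condition on the past, the pools and the drawn string $u$. There are three cases.
\begin{itemize}
\item If $u$ is complete, Hedge has expected average regret at most $\sqrt{\ln k/(2T_{\ell-1})}\le\delta$ against $P_u$ \citep[Theorem~2.2]{CL06}. The expected average loss in the block is at most $c_{ji}(u)+\gamma+\delta$.
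\item If $u$ is incomplete and $C_u$ is $(\ell-1)$-small, it is at most $c_{ji}(u)+\gamma+5(\ell-1)\delta$ by induction.
\item Otherwise it is at most $1$. By Lemma~\ref{lem:shrink}, this case has probability at most $\delta$.
\end{itemize}
So the expected average loss in the block is at most $\E\langle q_{ji},c_{ji}\rangle+\gamma+5(\ell-1)\delta+2\delta$. By Lemmas~\ref{lem:hedge} and~\ref{lem:track}, the average of $\E\langle q_{ji},c_{ji}\rangle$ over the $km$ blocks is at most $f(x,Y)+3\delta$. This proves \eqref{eq:ind}. Taking $\ell=h$ and $C=\X$ gives $R_T\le(\gamma+\eps)T$. Every action played is an oracle answer or a member of a pool, which gives the claim about properness.

\paragraph{Running time.} Within one splitting step, the strings of a given length that are split carry disjoint parts of the unit mass, each larger than $\delta/U$. The step therefore makes at most $DU/\delta$ splits, and $|F|\le1+mDU/\delta$ at all times. Every cell is given by at most $hD$ constraints, and $k,s,D,m$ are all $\poly(dh/\eps)$. Apart from its recursive call, a block at level $\ell$ thus takes time $\theta\,U\,T_{\ell-1}\poly(dh/\eps)$. There are at most $T/T_{\ell-1}$ such blocks. Summing over levels gives the first time bound.

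For \eqref{eq:psi}, use choice (i) with $h=\lceil\sqrt{\ln K/\ln\Delta}\,\rceil$. Then $dh/\eps\le\Delta$, so $T=\Delta^{O(h)}$, and $U\le\exp(\sqrt{\ln K\ln\Delta})$. For the last bound, use choice (ii) with $h=\lceil\sqrt M\,\rceil$, so that $r\le h$. \qed

\section{Omitted Proofs from Section \ref{sec:app}}
\label{app:app}

For an action $x$ and batches $B_0,B_1,\dots$, let $V_j$ be the cell of actions that have the same pattern as $x$ on $B_0,\dots,B_j$. When the tracker computes $P_j$, its input describes $V_0,\dots,V_{j-1}$.

\subsection{Proof of Theorem \ref{thm:fair}}

Let $B_0$ be empty, and let $P_j$ consist of $j$ independent answers of $\Solve(V_{j-1},\emptyset)$. The $j$th term in Definition~\ref{def:tracker} is at most the probability that $P_j$ misses $V_j$. The cells are nested and contain $x$, so at most $\log_2K$ indices have $|V_j|<|V_{j-1}|/2$. At any other index, each answer lies in $V_j$ with probability at least $1/(2\rho)$. The sum is therefore at most
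$$\log_2K+\sum_{j\ge1}\Big(1-\frac1{2\rho}\Big)^j\le\log_2K+2\rho.$$
Now apply Theorem~\ref{thm:main}. \qed

\medskip
For $\rho=1$, a single answer misses $V_j$ with probability $1-|V_j|/|V_{j-1}|\le\ln(|V_{j-1}|/|V_j|)$. These terms sum to at most $\ln K$, which is the bound for follow-the-leader quoted in Section~\ref{sec:lower}.

\subsection{Proofs of Theorem \ref{thm:real} and Corollary \ref{cor:equiv}}

\paragraph{Part (a).} Let $B_0$ be empty. The tracker draws a uniform element $(z_i,b_i)$ of each $B_i$ with $1\le i<j$, reads $x(z_i)$ from the pattern, and feeds the examples $(z_i,x(z_i))$ to the realizable learner. Its pool is the resulting prediction rule $p_j$, whose values are computed on demand and cached. A clock enforces the time bound on patterns that no classifier has.

The quantity $(f(p_j,B_j)-f(x,B_j))_+$ is at most the fraction of $B_j$ on which $p_j$ and $x$ disagree. The mean of this fraction is the probability that the realizable learner errs in step $j$ of the random realizable sequence $(z_i,x(z_i))_i$. These probabilities sum to at most $d$, so we have a $(d,0)$-tracker of cost $\theta$.

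On a uniformly random path of a tree witnessing $\Ldim(\X)$, any learner errs with probability $1/2$ at each step. Hence $\Ldim(\X)\le2d$. Both bounds now follow from Theorem~\ref{thm:main}.

\paragraph{Part (b).} Apply part (a) with accuracy $\alpha^2$, where $\alpha=\eps/8$, and then use the following lemma. An adaptive adversary may choose the example of round $t$ from all earlier predictions.

\begin{lemma}
\label{lem:wrap}
Let $0<\alpha\le1/8$. Suppose a classification learner $\mathcal A$ reaches average regret $\alpha^2$ in time $\tau$. Then some learner spends time $O(\tau\alpha^{-2}\log(t+1))$ in round $t$ and makes at most $(1+8\alpha)\E[L_T^*]+2\tau+3$ expected mistakes, for every $T$ and every adaptive adversary.
\end{lemma}

\begin{proof}
Let $H\le\tau$ be the horizon of $\mathcal A$. The new learner keeps a list of stored examples and clears it whenever it reaches length $H$. In round $t$, let $p_t$ be the probability that a fresh run of $\mathcal A$ on the list predicts $1$ at $z_t$. Using $O(\alpha^{-2}\log(t+1))$ fresh runs, compute an estimate $\hat p_t$ that is within $\alpha$ of $p_t$ except with probability $(t+1)^{-2}$. Let $Z$ count the rounds in which the estimate fails, so that $\E[Z]\le1$.

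The learner predicts $0$ if $\hat p_t\le2\alpha$ and $1$ if $\hat p_t\ge1-2\alpha$. In these two cases it stores the example only if the prediction was wrong. Otherwise it predicts with one more fresh run and always stores the example.

Let $e_t=|p_t-b_t|$, let $N$ be the number of stored rounds, and let $\Sigma$ be the sum of $e_t$ over them. On a full list, the sum of the $e_t$ equals the expected loss of $\mathcal A$ on that list viewed as a fixed sequence. Since the lists are disjoint and losses are nonnegative, on every outcome
$$\Sigma\le L_T^*+\alpha^2N+H.$$
In a stored round with an accurate estimate, $e_t\ge\alpha$. So $N\le\Sigma/\alpha+Z$, and therefore $(1-\alpha)\Sigma\le L_T^*+H+Z$.

Unstored rounds have no mistakes. In a stored round with an accurate estimate, the conditional probability of a mistake is at most $e_t/(1-3\alpha)$. The expected number of mistakes is thus at most
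$$\frac{\E[\Sigma]}{1-3\alpha}+1\le\frac{\E[L_T^*]+H+1}{1-4\alpha}+1.$$
Finally, $1/(1-4\alpha)\le1+8\alpha\le2$.
\end{proof}

\paragraph{Corollary \ref{cor:equiv}.} If $d=K^{o(1)}$ and $\eps$ is fixed, then $\log\Delta=o(\log K)$ and $\Psi(K,d,\eps)=K^{o(1)}$. So (a) implies (b). Lemma~\ref{lem:wrap} shows that (b) implies (c). Taking $L_T^*=0$ in (c) gives (a). \qed

\subsection{Proof of Theorem \ref{thm:ladder}}

\paragraph{Lower bound.} Suppose a black-box learner with initial batch $B_0$ guarantees $R_T\le\gamma T$, and suppose there is a $\gamma$-ladder of length $N\ge T$ over $B_0$. Restrict the actions to $\{x_0,\dots,x_N\}$, let the oracle return the minimizer of least index, and draw each $y_j$ independently and uniformly from $B_j$.

Before $y_j$ is revealed, the actions $x_{j-1},\dots,x_N$ agree on every point that the learner may query. So the oracle has returned only actions $x_i$ with $i<j$. Each of these has expected loss more than $f(x_N,B_j)+\gamma$ in round $j$. The expected regret exceeds $\gamma T$, which is a contradiction. Hence $\Lambda_\gamma<|B_0|+T$, and the right side is at most the running time.

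\paragraph{Upper bound.} Let $B_0$ attain the minimum in Definition~\ref{def:ladder}. Let $P_j=\{p_1,\dots,p_j\}$, where $p_i$ is an answer of $\Solve(V_{i-1},\emptyset)$. Definition~\ref{def:tracker} involves only the marginal law of each pool, so we may analyze a single sequence $p_1,p_2,\dots$.

Let $j_1<\dots<j_N$ be the indices with $\min_{p\in P_j}f(p,B_j)>f(x,B_j)+\gamma$. Each $p_{j_a}$ agrees with $x$ on all batches before $B_{j_a}$, and it belongs to $P_{j_b}$ for all $b\ge a$. So the actions $p_{j_1},\dots,p_{j_N},x$ and the batches $B_{j_1},\dots,B_{j_N}$ form a $\gamma$-ladder over $B_0$, and $N\le\Lambda_\gamma$. Each of these indices contributes at most $1$, and the others contribute $0$.

We have built a $(\Lambda_\gamma+1,\gamma)$-tracker of cost $O(1)$, valid for every subset of $\X$ and every oracle. With this tracker, Algorithm~\ref{alg:main} is a black-box learner, and Theorem~\ref{thm:main} gives the time bound. The last claim follows because $\Psi(K,K^{o(1)},\eps)=K^{o(1)}$ for fixed $\eps$. \qed

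\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

The notation in this section is independent of Algorithm~\ref{alg:main}. We prove the following statement.

\begin{lemma}
\label{lem:lb}
Let $h\ge1$ be an integer, $T=2^h$ and $\beta\in(0,1/4]$. There is a random class with $\log K=O(h^2+\beta h^3)$, together with a random sequence of $T$ examples, with the following property. For each $T'\le T$, every learner that uses a $1$-fair oracle and total time at most $T$ has expected regret at least $(\beta-65h/T)\,T'$ on the first $T'$ examples.
\end{lemma}

To deduce the theorem, take $\beta=2\eps$ and $h=\lceil c\min\{\sqrt n,(n/\eps)^{1/3}\}\rceil$. For small $c$ and large $n$, we have $K\le2^n$ and $65h/T<1/n\le\eps$. A learner with time at most $T$ has horizon at most $T$, so its average regret exceeds $\eps$ on some instance.

\subsection{The construction}

Set
$$Q=T^5,\qquad s_0=15h^2,\qquad W=4Q\lceil e^{2\beta s_0}\rceil.$$
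Fix a list $G$ of $16T2^{s_0}$ strings in $\{0,1\}^T$ such that every assignment to $s\le s_0$ coordinates is matched by at least a $2^{-s-1}$ fraction of $G$. Such a list exists. Indeed, by the Chernoff bound a random list fails for a given assignment with probability at most $e^{-2T}$, and there are at most $3^T$ assignments.

\paragraph{The tree.} Each node $v$ has an interval $I_v$ of rounds. The root has depth $0$ and interval $[T]$. A node $v$ of depth less than $h$ has $Q$ \emph{left children}, whose interval is the first half of $I_v$, and one \emph{right child}, whose interval is the second half. The interval of a leaf is a single round.

Draw independent uniform labels $b_1,\dots,b_T\in\{0,1\}$. Independently for each leaf, draw a bit that equals the label of its round with probability $1/2+\beta$. Independently for each internal node, choose a uniform left child as its \emph{heir}. Now define two strings for every node $v$.
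\begin{itemize}
\item The \emph{trace} $\sigma_v$ has length $|I_v|$. For a leaf it is the leaf's bit. For an internal node it is the trace of the heir followed by the trace of the right child.
\item The \emph{past} $\pi_v$ has length $\min I_v-1$. It is empty at the root. Each left child of $v$ has past $\pi_v$. The right child has past $\pi_v\sigma_u$, where $u$ is the heir of $v$.
\end{itemize}

\paragraph{The class.} For each node $v$ of depth $a$ and each $g\in G$, overwrite the beginning of $g$ with $\pi_v$ and take $W^{h-a}$ copies of the result. We say that $v$ \emph{owns} these strings, and we always count strings with multiplicity. Since $W\ge2(Q+1)$,
\begin{equation}
\label{eq:mass}
\text{the subtree of a node of depth $a$ owns at most $2|G|W^{h-a}$ strings.}
\end{equation}
The total number $K$ of strings satisfies $Q\le K\le2|G|W^h$, so $\log K=O(h^2+\beta h^3)$.

Number the strings by a uniformly random bijection with $\{0,\dots,K-1\}$. The domain is $\Z=[T+\lceil\log_2K\rceil]\times[Q]$. For each first coordinate $i$, draw an independent uniform \emph{key} $\kappa_i\in[Q]$. Classifier number $x$ outputs bit $t$ of its string at $(t,\kappa_t)$ for $t\le T$, outputs bit $i$ of the number $x$ at $(T+i,\kappa_{T+i})$, and outputs $0$ elsewhere. The classifiers are thus distinct. The example in round $t$ is $((t,\kappa_t),b_t)$.

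Consider the leaf reached by always taking the right child. Each of the $T-1$ bits of its past equals the corresponding label with probability $1/2+\beta$, and it owns strings with either last bit. Hence, for all $T'\le T$,
\begin{equation}
\label{eq:best}
\E[L_{T'}^*]\le(1/2-\beta)T'.
\end{equation}

\subsection{A censored run}

We change the interaction in three steps, always enforcing the learner's time limit.

First, answer all calls as if every classifier were $0$ at every point that has not yet been shown. In this run the unshown keys are independent of the learner's view, and the learner names at most $T$ points. So this run differs from the true one with probability at most $T/Q$.

Second, tell the learner the whole string of a classifier as soon as it is named or returned. The numbering now carries no information. A newly returned classifier has a uniform unused number, and a newly named number holds a uniform unseen classifier. The latter is within total variation distance $T/K$ of the oracle's answer on the empty dataset. At a cost of $T^2/K$ in probability, we may thus assume that the learner obtains strings only through at most $T$ oracle calls. A call made after label $b_{t-1}$ and before prediction $t$ is given by a vector $w\in\R^t$. It returns a uniform string among those whose first $t$ bits minimize $\langle w,\cdot\rangle$.

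Third, call a string \emph{current} in round $t$ if its owner $v$ has $\min I_v\le t$, and \emph{future} otherwise. In the \emph{censored run}, the oracle returns a uniform minimizer among the current strings.

Let $\F_t$ be generated by the coins of the learner and of the censored oracle, the keys, the labels and leaf bits of rounds before $t$, and the heirs of nodes whose first half ends before $t$. The current strings are $\F_t$-measurable. So is the whole censored run up to and including prediction $t$. Since $b_t$ is independent of $\F_t$, each prediction in the censored run is wrong with probability $1/2$.

For a call $w$ in round $t$, let $\phi$ be the fraction of future strings among its minimizers in the whole class. Conditioned on being current, the uncensored answer has the law of the censored answer. We can therefore couple the two answers so that they differ with probability $\phi$. It remains to bound $\phi$ along the censored run.

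\subsection{Counting tied children}

For a node $u$ with $t\in I_u$, let $\zeta_u$ be the first $t$ bits of $\pi_u\sigma_u$. Call a depth $a<h$ \emph{open} in round $t$ if $t$ lies in the first half of the depth-$a$ interval $I$ that contains it.

Fix $t$ and an open depth $a$. We call the nodes with interval $I$ \emph{parents}, and their left children \emph{candidates}. There are at most $Q^a$ parents. Given $w\in\R^t$ and $\mu\in\R$, a parent $v$ is \emph{tight} if $\mu$ is the minimum of $\langle w,\cdot\rangle$ over all $t$-bit extensions of $\pi_v$. We write
\begin{itemize}
\item $V$ for the number of tight parents,
\item $s$ for the number of nonzero coordinates of $w$ in $I$,
\item $N$ for the number of candidates $u$ with $\langle w,\zeta_u\rangle=\mu$.
\end{itemize}

\begin{lemma}
\label{lem:count}
Let $\Ev_{t,a}$ be the event that
$$N\le2QV(1/2+\beta)^s+60T^3$$
holds for every pair $(w,\mu)$ such that $\langle w,\zeta_u\rangle\ge\mu$ for all candidates $u$. Then $\Ev_{t,a}$ has probability at least $1-1/Q$.
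\end{lemma}

\begin{proof}
Condition on the labels, the heirs, and the leaf bits of rounds before $I$. This fixes the pasts of the parents. The remaining bits of the strings $\zeta_u$ come from distinct leaves. They are therefore independent, and each takes either value with probability in $[1/2-\beta,1/2+\beta]\subseteq[1/4,3/4]$.

Fix $(w,\mu)$. Let $A_<$ and $A_=$ be the subsets of $\{0,1\}^t$ on which $\langle w,\cdot\rangle$ is less than $\mu$ and equal to $\mu$. Let $p_u^<$ and $p_u^=$ be the probabilities that $\zeta_u$ lies in these sets.

Suppose the parent $v$ of $u$ is not tight. Then an extension of $\pi_v$ that lies in $A_=$ is not a minimizing extension, so flipping some single bit in $I$ moves it into $A_<$. A flip reduces the probability of a string by a factor of at most $3$, and each string has at most $T$ neighbors. Hence $p_u^=\le3Tp_u^<$.

If the parent is tight, then lying in $A_=$ prescribes $s$ bits, so $p_u^=\le(1/2+\beta)^s$. Let $\nu$ be the sum of $p_u^=$ over candidates with tight parents. Then $\nu\le QV(1/2+\beta)^s$.

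Put $\eta=1/(3T)$ and $Y=(1+\eta)^N\,\II[\text{no }\zeta_u\text{ lies in }A_<]$. By independence,
$$\E[Y]=\prod_u\big(1+\eta p_u^=-p_u^<\big)\le e^{\eta\nu}.$$
If no $\zeta_u$ lies in $A_<$ and $N\ge2\nu+60T^3$, then $Y\ge e^{\eta N/2}\ge e^{\eta\nu+10T^2}$. By Markov's inequality, this has probability at most $e^{-10T^2}$.

The set of tight parents, $\nu$ and $N$ depend on $(w,\mu)$ only through $(A_<,A_=)$. Halfspaces in $\R^t$ have VC dimension $t+1$. By Sauer's lemma they cut out at most $(2^t+1)^{t+1}\le2^{4T^2}$ subsets of the cube, so there are at most $2^{8T^2}$ pairs $(A_<,A_=)$. A union bound gives failure probability at most $2^{8T^2}e^{-10T^2}\le e^{-4T^2}\le1/Q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lb}}

We need two facts about round $t$.

\emph{Every $\zeta_u$ with $t\in I_u$ is the beginning of a current string.} If $u$ is a leaf, it owns strings that continue $\pi_u$ with either bit. Otherwise $\zeta_u=\zeta_{u'}$, where $u'$ is the heir of $u$ if $t$ is in the first half of $I_u$, and the right child if not. The claim follows by induction.

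\emph{Every future string is owned in the right subtree of a parent $v$ at some open depth, and it begins with $\zeta_u$ for the heir $u$ of $v$.} Indeed, let $v$ be the deepest ancestor of its owner with $t\in I_v$. The next node toward the owner has an interval that lies after $t$. So this node is the right child of $v$, and $t$ is in the first half of $I_v$. Every past in its subtree begins with $\pi_v\sigma_u=\pi_u\sigma_u$.

Now take a call $w$ in round $t$ of the censored run, and let $\mu$ be its minimum over current strings. Both are $\F_t$-measurable. By the two facts, $\langle w,\zeta_u\rangle\ge\mu$ for all candidates, and $\mu$ is also the minimum over the whole class. Write $\phi=\sum_a\phi_a$, where $\phi_a$ accounts for the right subtrees of the parents at the open depth $a$.

Fix $a$. Condition on $\F_t$ and on the strings $\zeta_u$ of all candidates at this depth. This determines $N$, $V$, $s$ and whether $\Ev_{t,a}$ holds. The heirs of the parents are still uniform. They do not enter $\F_t$, because the first half of $I$ does not end before $t$, and they affect neither the pasts nor the traces of the candidates. So the number $N^*$ of parents whose heir $u$ has $\langle w,\zeta_u\rangle=\mu$ has conditional mean $N/Q$. Assume $\Ev_{t,a}$, and put $\bar\nu=QV(1/2+\beta)^s$.

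\begin{itemize}
\item \emph{Case 1: $\bar\nu\le T^3$.} Then $N\le62T^3$. Since $\phi_a\le N^*$, the conditional mean of $\phi_a$ is at most $62T^3/Q=62/T^2$.

\item \emph{Case 2: $\bar\nu>T^3$.} Then $N\le62\bar\nu$. Also $1<\bar\nu\le Q^h(3/4)^s$, so $s\le3h\log_2Q=s_0$. By the choice of $G$, each tight parent owns at least $2^{-s-1}|G|W^{h-a}$ minimizers. By \eqref{eq:mass}, each right subtree owns at most $2|G|W^{h-a-1}$ strings. Thus $\phi_a\le2^{s+2}N^*/(VW)$, and its conditional mean is at most
$$\frac{2^{s+2}}{VW}\cdot\frac{62\bar\nu}{Q}=\frac{248(1+2\beta)^s}{W}\le\frac{62}{Q}\le\frac{62}{T^2}.$$
\end{itemize}

Let $\Ev$ be the intersection of the events $\Ev_{t,a}$ over all rounds and open depths. By Lemma~\ref{lem:count}, it fails with probability at most $hT/Q$. We have shown that $\E[\phi\,\II[\Ev]\mid\F_t]\le62h/T^2$ for every call in round $t$. The event that the $i$th call occurs in round $t$ belongs to $\F_t$, and there are at most $T$ calls. Adding all the errors, the true and censored runs make different predictions with probability at most
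$$\frac TQ+\frac{T^2}K+\frac{hT}Q+T\cdot\frac{62h}{T^2}\le\frac{65h}T.$$
So each true prediction is wrong with probability at least $1/2-65h/T$. Together with \eqref{eq:best}, this proves Lemma~\ref{lem:lb} and Theorem~\ref{thm:lower}. \qed

\subsection{Adversarial tie-breaking}
\label{app:hk}

\citet{HK16} state their lower bound for nonnegative weights. For completeness, we note that their idea also covers real weights and improper learners.

Use the domain, keys, labels and random numbering above. Take the $2T$ strings $b_1\cdots b_{j-1}\,e\,0\cdots0$ with $j\in[T]$ and $e\in\{0,1\}$, and add copies of the zero string until $K=100T^2$. Let the oracle return the minimizer with least $(j,e)$. The sequence of examples is realizable.

Consider a learner with time at most $T$. It names an unshown point $(i,\kappa_i)$ with probability at most $T/Q$. It finds one of the $2T$ special classifiers by naming a new number with probability at most $2T^2/(K-T)<0.03$. Outside these events, in round $t$ it has seen only strings with $j\le t$, and the answers it has received do not depend on $b_t$. Each prediction is therefore wrong with probability at least $1/2-T/Q-0.03>0.4$. So time $\Omega(\sqrt K)$ is necessary.

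\end{document}
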